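\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Tg}{\mathsf{T}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Overconcentration at every depth: a universal law for input sensitivity\\ and the randomness it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a monitored circuit, different inputs that produce the same measurement record converge to similar outputs. Mo, Zhang and Zhuang quantified this effect by the input sensitivity and obtained its initial linear decay for Haar-random unitaries by a replica calculation. We determine the mean sensitivity at every depth and for every input ensemble, without replicas. Let $d_A$ be the system dimension. If the unitaries are drawn independently from any unitary 4-design, the mean sensitivity is an explicit function of the rescaled depth and the input spectrum, up to a factor $1+O(d_A^{-2})$ per step and an additive error $O(1/d_A)$ uniform in depth. For 3-designs the upper bound survives, but the lower bound can fail. For global random Clifford gates with a $\Tg$ gate inserted with probability $\theta$ per step, the Haar law is recovered, uniformly in depth and input, if and only if $\theta d_A\to\infty$. For this model, that answers a question of Magni, Gerbino, Turkeshi and De Luca. We also find the late-time decay of the limiting function and, for 4-designs, the concentration time up to a number of steps that does not grow with $d_A$.
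\end{abstract}

\maketitle

\section{Introduction}

Quantum generative models such as the quantum denoising diffusion probabilistic model~\cite{quddpm} obtain randomness by repeatedly measuring and resetting an ancilla. Mo, Zhang and Zhuang~\cite{MZZ} showed that this has a cost, which they call overconcentration: once the measurement record is fixed, the output gradually stops depending on the input. Their diagnostic is the input sensitivity $\calS_t$ after $t$ steps. For Haar-random unitaries, system dimension $d_A\gg t$ and ancilla dimension $d_B$, their main theorem reads
\begin{equation}
\E\calS_t=\calS_0-\frac{t}{d_A}\Big(1-\frac1{d_B}\Big)\Delta_3(\rho_0)+O(d_A^{-2}),\qquad
\Delta_3(\rho)=1-2\tr\rho^3+(\tr\rho^2)^2,
\label{eq:old}
\end{equation}
where $\rho_0$ is the mean input state. The derivation continues analytically in the number of replicas. It describes the onset of the effect and does not reach the depths $t\gtrsim d_A$ at which the sensitivity is actually lost.

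Since $1-\calS_t$ is a Born-averaged purity, the closest earlier work concerns purification. Fidkowski, Haah and Hastings~\cite{FHH} found the drift $\Delta_3$ for a one-bit measurement. For states of fixed rank they derived a limiting diffusion and observed that a 4-design suffices for it. De Luca, Liu, Nahum and Zhou~\cite{DLNZ} used replicas to obtain scaling functions at $t\sim d_A$ for the maximally mixed input, and argued that these are universal; see also Ref.~\cite{real}. Gerbino, Le Doussal, Giachetti and De Luca~\cite{GLGD} solved a continuously monitored model exactly, and Bulchandani, Sondhi and Chalker~\cite{BSC} related Haar-random monitored circuits to products of truncated unitary matrices. Most recently, Magni, Gerbino, Turkeshi and De Luca~\cite{MGTD} showed that Clifford circuits follow a different scaling law. They asked how much non-Clifford doping is needed to restore the generic one.

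In this work we prove a law for $\E\calS_t$ that holds at all depths and for inputs of any rank, with dimension-independent constants in the error bounds. We then determine how much randomness the circuit needs in order to obey it.

\section{Overview}

This paper makes four contributions. First, we replace Eq.~\eqref{eq:old} by a two-sided multiplicative estimate valid for every $t$ (Theorem~\ref{thm:main}). It needs only an approximate 4-design, and its upper half needs only an approximate 3-design. The error per step has the optimal order even for Haar-random unitaries.

Second, we evaluate the limiting function and its late-time decay for an arbitrary input (Theorem~\ref{thm:phi}). This gives the concentration time (Corollary~\ref{cor:time}).

Third, we locate the boundary of universality for doped global Clifford circuits (Theorem~\ref{thm:doped}). An exponentially small density of $\Tg$ gates is enough: what matters is that their expected number in $d_A$ steps diverges.

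Fourth, we extend the comparison on the scale $t\sim d_A$ from the mean purity to all joint moments of the spectrum (Theorem~\ref{thm:moments}).

The proofs use Lindeberg's method of replacing one step at a time by a Gaussian step~\cite{Lindeberg}. Ordinarily this requires smoothness estimates for the evolved test function, which here would have to be uniform in depth and rank. We avoid them by using the classical invariance of Brownian motion on positive matrices under $W\mapsto LWL^\dagger$. It makes that motion commute with every monitored step, so the whole comparison reduces to one step and one explicit function.

Section~\ref{sec:frame} fixes the model, Secs.~\ref{sec:conc} and~\ref{sec:doped} state the results, and Sec.~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

\section{Monitored circuit framework}
\label{sec:frame}

\subsection{Input sensitivity}

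The system $A$ and ancilla $B$ have dimensions $d_A,d_B\ge2$. In step $s$ the ancilla is prepared in $|0\rangle$, a unitary $U_s$ acts on $AB$, and the ancilla is measured with outcome $z_s$. A record $\bm z=(z_1,\dots,z_t)$ has Kraus operator $K_{\bm z}=\langle z_t|U_t|0\rangle\cdots\langle z_1|U_1|0\rangle$. The input sensitivity of Ref.~\cite{MZZ} is the mean infidelity between two independent outputs conditioned on the same record. For an ensemble of pure inputs with mean state $\rho_0$, it equals
\begin{equation}
\calS_t=\sum_{\bm z}S(K_{\bm z}\rho_0K_{\bm z}^\dagger),\qquad S(W)=\tr W-\frac{\tr W^2}{\tr W},\qquad S(0)=0 .
\end{equation}
Equivalently, $\calS_t$ is the Born average of $1-\tr\rho_t^2$, where $\rho_t$ is the normalized state $K_{\bm z}\rho_0K_{\bm z}^\dagger/\tr(K_{\bm z}\rho_0K_{\bm z}^\dagger)$.

The $U_s$ are always independent, and their laws may differ. A law is a \emph{$\delta$-approximate $k$-design} if its channel $\mathcal E(\cdot)=\E\,U^{\otimes k}(\cdot)U^{\dagger\otimes k}$ satisfies $(1-\delta)\mathcal E_{\rm Haar}\preceq\mathcal E\preceq(1+\delta)\mathcal E_{\rm Haar}$ in the completely positive order. It is \emph{exact} if $\delta=0$. Throughout,
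\begin{equation}
a=\frac1{d_A}\Big(1-\frac1{d_B}\Big).
\end{equation}
The letters $C,c$ denote positive absolute constants that may change between lines, and constants in $O(\cdot)$ are absolute as well.

\subsection{The scaling function}

Let $H_x$ be $n\times n$ Hermitian Brownian motion, with $dH_{ij}\,dH_{kl}=\delta_{il}\delta_{jk}\,dx$. Put
\begin{equation}
dG_x=\Big(\frac12dH_x-\frac n8dx\Big)G_x,\qquad G_0=I,\qquad M_x=G_x^\dagger G_x .
\label{eq:BM}
\end{equation}
This describes continuous random monitoring, as in Refs.~\cite{FHH,GLGD}. For an $n\times n$ density matrix $\rho$ define
\begin{equation}
\Phi_x(\rho)=\E\,S\big(\sqrt\rho\,M_x\sqrt\rho\big).
\end{equation}
By Lemma~\ref{lem:comm} below, $\Phi_x(\rho)$ depends only on $x$ and the nonzero eigenvalues of $\rho$, and not on $n$.

\section{Concentration at all depths}
\label{sec:conc}

\subsection{Sequential monitored circuits}

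Our main result is the following (see Appendix~\ref{app:main} for the proof).

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d_A,d_B\ge2$, all inputs $\rho_0$, all $t\ge0$ and all $\delta\in[0,1]$, with $\eta=C(d_A^{-2}+\delta)$.

(i) If each $U_s$ is drawn from a $\delta$-approximate 3-design, then $\E\calS_t\le(1+\eta)^t\,\Phi_{at}(\rho_0)$.

(ii) If each $U_s$ is drawn from a $\delta$-approximate 4-design, then
\begin{equation}
\big(\max\{1-\eta,0\}\big)^t\,\Phi_{at}(\rho_0)\le\E\calS_t\le(1+\eta)^t\,\Phi_{at}(\rho_0).
\end{equation}
If moreover $\delta\le d_A^{-2}$, then $\sup_{t\ge0}|\E\calS_t-\Phi_{at}(\rho_0)|=O(1/d_A)$.
\end{theorem}

For Haar-random unitaries the relative error thus vanishes whenever $t\ll d_A^2$, well beyond the concentration scale $t\sim d_A$. That range cannot be enlarged: for nearly pure inputs the ratio $\E\calS_t/\Phi_{at}$ tends to a limit that is at most $\exp(-3t/8d_A^2)$ (Appendix~\ref{app:sharp}). Part (ii) applies when each $U_s$ is a one-dimensional local random circuit of depth a sufficiently large multiple of the number of qubits, since such circuits are $d_A^{-2}$-approximate 4-designs~\cite{BHH}. Part (i) says that, up to the stated error, no 3-design preserves more sensitivity than the Haar measure. Theorem~\ref{thm:doped} will show that a 3-design can preserve strictly less.

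\subsection{Form of the decay}

The scaling function can be evaluated (see Appendix~\ref{app:phi}). Below, $g$ is a standard real Gaussian variable.

\begin{theorem}
\label{thm:phi}
Let $\rho$ be a density matrix of any dimension.

(i) We have $\Phi_0=S$ and $e^{-2x'}\Phi_x\le\Phi_{x+x'}\le e^{-x'}\Phi_x$ for $x,x'\ge0$. For $x\le1$,
$\Phi_x(\rho)=S(\rho)-x\Delta_3(\rho)+O(x^2S(\rho))$.

(ii) If the nonzero eigenvalues $\lambda_1,\dots,\lambda_n$ of $\rho$ are distinct, then for $x>0$
\begin{equation}
\Phi_x(\rho)=1-2\int_0^\infty\frac{du}{u^2}\,\frac{\partial}{\partial x}\,
\frac{\det\big[\lambda_i^{-b}\,\E\exp\big(-u\lambda_ie^{\sqrt x\,g-(b+1/2)x}\big)\big]}{\det[\lambda_i^{-b}]},
\label{eq:det}
\end{equation}
with $1\le i\le n$ and $0\le b\le n-1$. Repeated eigenvalues are covered by continuity.

(iii) For $x\ge1$, with $\psi$ a Haar-random unit vector,
\begin{equation}
\Phi_x(\rho)=\frac{2e^{-x}}{\sqrt{\pi x}}\big[\Gamma(\rho)+O(1/x)\big],\qquad
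\Gamma(\rho)=1-\E_\psi\frac{\langle\psi|\rho^2|\psi\rangle}{\langle\psi|\rho|\psi\rangle}\ge\frac{S(\rho)}2 .
\label{eq:late}
\end{equation}
\end{theorem}

Part (ii) follows from the known noncolliding representation of the eigenvalues~\cite{KM,GLGD}. The point of part (iii) is that the amplitude is explicit for every input and the error is independent of its rank. For Haar-random inputs, $\rho_0=I/d_A$ and $\Gamma=1-1/d_A$.

For exact 4-designs and $t\le d_A$, Theorems~\ref{thm:main} and~\ref{thm:phi}(i) give
$\E\calS_t=\calS_0-at\,\Delta_3(\rho_0)+O(\calS_0t^2/d_A^2)$.
This proves Eq.~\eqref{eq:old} for fixed $t$ and makes the depth dependence of its remainder explicit.

\subsection{Concentration time}

For $0<\epsilon<\calS_0$ let $\tau_\epsilon=\min\{t:\E\calS_t\le\epsilon\}$, and let $x_\epsilon$ be the unique solution of $\Phi_x(\rho_0)=\epsilon$.

\begin{corollary}
\label{cor:time}
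Suppose each $U_s$ is drawn from a $d_A^{-2}$-approximate 4-design and $d_A$ exceeds an absolute constant. Then
\begin{equation}
\tau_\epsilon=\frac{d_Ad_B}{d_B-1}\,x_\epsilon+O(1+x_\epsilon).
\end{equation}
As $\epsilon\to0$, uniformly over inputs with $\calS_0$ bounded away from zero,
\begin{equation}
x_\epsilon=\log\frac1\epsilon-\frac12\log\log\frac1\epsilon+\log\frac{2\Gamma(\rho_0)}{\sqrt\pi}+o(1).
\end{equation}
\end{corollary}

Extrapolating Eq.~\eqref{eq:old}, as in Ref.~\cite{MZZ}, gives $(\calS_0-\epsilon)/\Delta_3(\rho_0)$ in place of $x_\epsilon$. That estimate has the right order for fixed $\epsilon$ and $\calS_0$, but it misses the logarithmic growth as $\epsilon\to0$.

\section{Concentration in doped Clifford circuits}
\label{sec:doped}

Now let $A$ and $B$ consist of $N_A$ and $N_B$ qubits, and take
\begin{equation}
U_s=\Tg^{\,b_s}V_s .
\label{eq:doped}
\end{equation}
Here $V_s$ is a uniformly random Clifford unitary on $AB$, the gate $\Tg={\rm diag}(1,e^{i\pi/4})$ acts on the first qubit of $A$, and $b_s\in\{0,1\}$ equals $1$ with probability $\theta$. All choices are independent. Each step is an exact 3-design~\cite{Webb,Zhu}. The gate $\Tg$ commutes with the measurement in its own step, so it can matter only through the nonstabilizerness that builds up in the state. The following is proved in Appendix~\ref{app:doped}.

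\begin{theorem}
\label{thm:doped}
For the circuit~\eqref{eq:doped}, with any $N_A,N_B\ge1$ and $\theta\in[0,1]$,
\begin{equation}
\frac{c}{1+\theta d_A}-\frac C{d_A}\le\sup_{t,\rho_0}\big|\E\calS_t-\Phi_{at}(\rho_0)\big|\le\frac{C\log(2+\theta d_A)}{1+\theta d_A}.
\end{equation}
In particular, as $d_A\to\infty$ the supremum tends to zero if and only if $\theta d_A\to\infty$.
\end{theorem}

The case $\theta=0$ is the Clifford class of Ref.~\cite{MGTD}. It shows that the design order 4 in Theorem~\ref{thm:main}(ii) cannot be lowered.

The same doping restores the other spectral observables. For $F(\rho)=\prod_{i=1}^m\tr\rho^{k_i}$ with integers $k_i\ge2$, extend $F$ by $F(W)=\tr W\cdot F(W/\tr W)$, and put $\Phi^F_x(\rho)=\E F(\sqrt\rho M_x\sqrt\rho)$. In the next statement $\E F(\rho_t)$ includes the Born average (see Appendix~\ref{app:moments}).

\begin{theorem}
\label{thm:moments}
There is a constant $C_F$, depending only on $k_1,\dots,k_m$, such that for all dimensions, inputs and depths
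\begin{equation}
\big|\E F(\rho_t)-\Phi^F_{at}(\rho_0)\big|\le
\begin{cases}
C_F\,t\,d_A^{-3/2}&\text{for exact 4-designs},\\
C_F\,(1+t/d_A)\,(\theta d_A)^{-1/2}&\text{for the circuit~\eqref{eq:doped} with }\theta>0.
\end{cases}
\end{equation}
\end{theorem}

Thus, for global Clifford gates on qubits, $\theta d_A\to\infty$ is necessary and sufficient for all these moments to agree asymptotically with their Haar values, for all inputs and $t=O(d_A)$.

\section{Discussion and Outlook}
\label{sec:disc}

We have determined the mean input sensitivity of random monitored circuits from its initial slope to its exponential tail, and identified the design order and the doping that this law requires. For the choice of truncation depth considered in Ref.~\cite{MZZ}, the results give a benchmark: up to the errors in Theorem~\ref{thm:main}, a 4-design retains a fraction between $e^{-2at}$ and $e^{-at}$ of the initial sensitivity.

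Like Eq.~\eqref{eq:old}, our theorems concern random circuits and say nothing directly about trained ones. They also do not cover circuits with only a constant depth of local gates between measurements, where universality is predicted with a model-dependent time scale~\cite{DLNZ}. Two further problems are to remove the logarithm in Theorem~\ref{thm:doped} and to describe the crossover at fixed $\theta d_A$.

\appendix

\section{Derivation of the all-depth law}
\label{app:main}

Functions of density matrices are extended to positive semidefinite matrices so as to be homogeneous of degree one. All functions below satisfy $|f(W)|\le{\rm const}\cdot\tr W$ or are bounded. We write $\F_{il}$ for the swap of tensor factors $i$ and $l$, and $\F=\F_{12}$.

A \emph{step} is an operator $\calT f(W)=\E f(LWL^\dagger)$, where $L$ is a random, possibly rectangular, matrix with finite moments. Its \emph{effect} is $M=L^\dagger L$. Step $s$ of the circuit has $L=\sqrt{d_B}\langle z|U_s|0\rangle$ with $z$ uniform, and $\E M=I$. For homogeneous $f$ this $\calT_s$ performs the Born average, so
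\begin{equation}
\E\calS_t=\calT_1\cdots\calT_tS(\rho_0).
\end{equation}
If $f$ depends only on the nonzero spectrum, then $\calT f(\rho)=\E f(\sqrt\rho M\sqrt\rho)$.

\subsection{Commutation with Brownian motion}

The solution $G_x$ of the linear equation~\eqref{eq:BM} is invertible and has finite moments. It\^o's formula gives $dM_x=G_x^\dagger\,dH_x\,G_x$. Since $dH\otimes dH=\F\,dx$, and swaps commute with $G_x^{\otimes k}$,
\begin{equation}
\E M_x^{\otimes k}=\exp\Big(x\sum_{i<l}\F_{il}\Big).
\label{eq:BMmom}
\end{equation}
Put $W_x=\sqrt WM_x\sqrt W$ and $\calP_xf(W)=\E f(W_x)$. Thus $\Phi_x=\calP_xS$ and $\calP_x\tr=\tr$.

\begin{lemma}
\label{lem:comm}
For an $n\times m$ matrix $R$, the law of $R^\dagger M_xR$ depends only on $x$ and $R^\dagger R$, and not on $n$. Moreover $\calP_x\calP_{x'}=\calP_{x+x'}$, and $\calP_x\calT=\calT\calP_x$ for every step $\calT$.
\end{lemma}

\emph{Proof.} Let $J$ be an $n\times r$ isometry and $N_x=J^\dagger M_xJ$. Then $O_x=G_xJN_x^{-1/2}$ is an isometry, and $dN=N^{1/2}dH'N^{1/2}$ with $dH'=O^\dagger dH\,O$. By L\'evy's characterization, $H'$ is an $r\times r$ Hermitian Brownian motion. This equation has locally Lipschitz coefficients on the positive definite cone, and $N_0=I$. Hence $N$ has the law of the process $M$ in dimension $r$. Now write $R=JR_0$, where $r$ is the rank of $R$ and $R_0$ is a square root of $R^\dagger R$ with $r$ rows, chosen in terms of $R^\dagger R$ alone. This proves the first claim.

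We have $G_{x+x'}=G'_{x'}G_x$ with $G'$ an independent copy of $G$. The first claim with $R=G_x\sqrt W$ gives the semigroup property. With $R=\sqrt WL^\dagger$ it shows that $LW_xL^\dagger$ has the law of $(LWL^\dagger)_x$, which gives the commutation. \qed

For steps $\calT_1,\dots,\calT_m$ and numbers $a_j\ge0$, the lemma yields the telescoping identity
\begin{equation}
\calT_1\cdots\calT_m-\calP_{a_1+\dots+a_m}=\sum_{j=1}^m\calP_{a_{j+1}+\dots+a_m}\,\calT_1\cdots\calT_{j-1}\,(\calT_j-\calP_{a_j}).
\label{eq:duhamel}
\end{equation}
The difference $\calT_j-\calP_{a_j}$ acts directly on the test function.

\subsection{One-step estimate}

Fix a density matrix $\rho$ and a random $M\ge0$ with $\E M=I$ and finite moments. Write $S=S(\rho)$ and
\begin{equation}
X=M-I,\quad y=\tr\rho X,\quad p=1+y,\quad Y=\sqrt\rho\,(X-y)\sqrt\rho,\quad Q=\tr Y^2,\quad r=\tr[(\rho-\rho^2)M].
\end{equation}
Then $\sqrt\rho M\sqrt\rho=p\rho+Y$ and $\tr\rho Y=pS-r$, so
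\begin{equation}
S(\sqrt\rho M\sqrt\rho)=2r-pS-Q/p .
\label{eq:ident}
\end{equation}
If $p=0$ then $Q=r=0$, and we set $Q/p=0$. The left side of Eq.~\eqref{eq:ident} is nonnegative, so
\begin{equation}
0\le Q/p\le2r .
\label{eq:Qp}
\end{equation}
Using $\E r=S$, $\E p=1$ and $1/p=1-y+y^2/p$, we obtain the exact formula
\begin{equation}
\E S(\sqrt\rho M\sqrt\rho)=S-\E Q+\E[Qy]-\E[Qy^2/p].
\label{eq:exact}
\end{equation}

Multiplying Eq.~\eqref{eq:ident} by $p$ gives $Q=\tr[\Omega M^{\otimes2}]$, where
\begin{equation}
\Omega=2\rho\otimes(\rho-\rho^2)-S\rho^{\otimes2}-(I-\F)\rho^{\otimes2}.
\end{equation}
This polynomial identity extends to all Hermitian $M$. Since $Y$ is linear in $M$ and vanishes at $M=I$, also $Q=\tr[\Omega X^{\otimes2}]$. The three terms of $\Omega$ are, up to sign, positive operators of traces $2S$, $S$ and $S$. Hence
\begin{equation}
\|\Omega\|_1\le4S,\qquad\tr\Omega=0,\qquad\tr[\Omega\F]=\Delta_3(\rho).
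\label{eq:Omega}
\end{equation}
With $\gamma=\tr\rho^2$ we have $\gamma^2\le\tr\rho^3\le\gamma^{3/2}\le(\gamma+\gamma^2)/2$, and therefore
\begin{equation}
S\le\Delta_3(\rho)\le2S .
\label{eq:D3}
\end{equation}
The lower bound appears in Ref.~\cite{FHH}.

\begin{lemma}
\label{lem:step}
Suppose that $\|\E M^{\otimes j}-I-x\sum_{i<l}\F_{il}\|_\infty\le\kappa$ for $2\le j\le k$. If $k=3$, then
$\E S(\sqrt\rho M\sqrt\rho)\le S-x\Delta_3(\rho)+C\kappa S$. If $k=4$, then
$\E S(\sqrt\rho M\sqrt\rho)=S-x\Delta_3(\rho)+O(\kappa S)$.
\end{lemma}

\emph{Proof.} If $S=0$ then $\rho$ is pure and both sides vanish, so assume $S>0$. Expand $(M-I)^{\otimes j}$ over subsets of the tensor factors. The identity terms cancel, and the swap terms cancel unless $j=2$. Thus
\begin{equation}
\|\E X^{\otimes2}-x\F\|_\infty\le C\kappa,\qquad\|\E X^{\otimes j}\|_\infty\le C\kappa\quad(3\le j\le k).
\label{eq:Xmom}
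\end{equation}
By Eq.~\eqref{eq:Omega}, $\E Q=x\Delta_3+O(\kappa S)$ and $\E[Qy]=\tr[(\Omega\otimes\rho)\E X^{\otimes3}]=O(\kappa S)$. The last expectation in Eq.~\eqref{eq:exact} is nonnegative, which proves the case $k=3$.

For $k=4$ we bound that expectation. Let $\sigma=(\rho-\rho^2)/S$, a density matrix, and $y'=\tr\sigma X$, so that $r=S(1+y')$. Use $p\ge1/2$ when $y\ge-1/2$, and Eq.~\eqref{eq:Qp} otherwise. This gives
\begin{equation}
Qy^2/p\le2Qy^2+2ry^2\,\mathbf 1_{y<-1/2}\le2Qy^2+8Sy^4+4S|y'||y|^3 .
\label{eq:tail}
\end{equation}
By Eqs.~\eqref{eq:Omega} and~\eqref{eq:Xmom}, $\E[Qy^2]\le C\kappa S$ and $\E y^4,\E y'^4\le C\kappa$. H\"older's inequality finishes the proof. \qed

By Eq.~\eqref{eq:BMmom}, the matrix $M_x$ satisfies the hypothesis with $k=4$ and $\kappa=Cx^2$ for $x\le1$. Hence
\begin{equation}
\calP_xS=S-x\Delta_3+O(x^2S).
\label{eq:short}
\end{equation}
With Eq.~\eqref{eq:D3}, this gives $(1-2h-Ch^2)S\le\calP_hS\le(1-h+Ch^2)S$ for $h\le1$. Iterating with $h=x'/m$ and letting $m\to\infty$, we get
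\begin{equation}
e^{-2x'}S\le\calP_{x'}S\le e^{-x'}S .
\label{eq:rates}
\end{equation}
Equation~\eqref{eq:short}, together with $\calP_x$ applied to Eq.~\eqref{eq:rates}, proves Theorem~\ref{thm:phi}(i).

\subsection{Proof of Theorem~\ref{thm:main}}

Let $D=d_Ad_B$, and let $\Pi$ be a projector of rank $d_A$ on $AB$. For Haar-random $U$, Schur--Weyl duality shows that $\E(U^\dagger\Pi U)^{\otimes j}$ is a scalar on the isotypic component of each Young diagram with $j$ boxes. By the hook-content formula the scalar is $\prod_\square(d_A+c_\square)/(D+c_\square)$, where $c_\square$ is the content of a box. Isotypic projectors are combinations of permutations, so they restrict to those of $A^{\otimes j}$ when the ancillas are in $|0\rangle$. On each component of $A^{\otimes j}$, with $j\le4$, the operator $\E M^{\otimes j}$ therefore equals
\begin{equation}
\prod_\square\frac{1+c_\square/d_A}{1+c_\square/D}=1+a\sum_\square c_\square+O(d_A^{-2}).
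\label{eq:haar}
\end{equation}
Here we used $|c_\square|\le3$ and $c_\square>-d_A\ge-D/2$. On the same component $\sum_{i<l}\F_{il}$ equals $\sum_\square c_\square$.

A $\delta$-approximate $k$-design is also a $\delta$-approximate $j$-design for $j\le k$. For $\omega\ge0$ on $A^{\otimes j}$, the number $\tr[\omega\,\E M^{\otimes j}]$ is a positive functional of $\mathcal E(\omega\otimes|0\rangle\langle0|^{\otimes j})$. It is therefore within a factor $1\pm\delta$ of its Haar value, so $\E M^{\otimes j}$ is within $C\delta$ of its Haar value in operator norm. Thus Lemma~\ref{lem:step} applies with $x=a$ and $\kappa=C(d_A^{-2}+\delta)$.

Compare its conclusion with Eq.~\eqref{eq:short}, and use $S\le e^{2a}\calP_aS$. On all positive semidefinite matrices,
\begin{equation}
\calT_sS\le(1+\eta)\calP_aS\quad(k=3,4),\qquad\calT_sS\ge\max\{1-\eta,0\}\,\calP_aS\quad(k=4).
\end{equation}
By Lemma~\ref{lem:comm}, $\calT_s\Phi_x=\calP_x\calT_sS\le(1+\eta)\Phi_{x+a}$, and likewise from below. Steps preserve inequalities between functions. Applying these bounds for $s=t,t-1,\dots,1$ gives the multiplicative estimates.

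Finally let $\delta\le d_A^{-2}$. By Eq.~\eqref{eq:rates}, $|\E\calS_t-\Phi_{at}|\le\eta t\,e^{\eta t-at}$. If $\eta\le a/2$, this is at most $2\eta/a=O(1/d_A)$. Otherwise $d_A$ is bounded and the claim is trivial. \qed

\subsection{Optimality of the error}
\label{app:sharp}

Take Haar-random unitaries and $\rho_0={\rm diag}(1-w,w,0,\dots)$. Let $v_i=K_{\bm z}e_i$, and let $v_2^\perp$ be the component of $v_2$ orthogonal to $v_1$. For $w\le1/2$,
\begin{equation}
\frac{S(K_{\bm z}\rho_0K_{\bm z}^\dagger)}{\calS_0}=\frac{|v_1|^2|v_2^\perp|^2}{(1-w)|v_1|^2+w|v_2|^2}\le2|v_2|^2,
\end{equation}
and this ratio tends to $|v_2^\perp|^2$ as $w\to0$.

Let $u_1,u_2$ be Haar-random orthonormal vectors in $AB$, and let $\Pi_z$ project on outcome $z$. Given $u_1$, the mean squared overlap of $u_2$ with $\Pi_zu_1/|\Pi_zu_1|$ is $(1-|\Pi_zu_1|^2)/(D-1)$. Summing over $z$, one step multiplies $\E\sum_{\bm z}|v_2^\perp|^2$ by $1-(d_B-1)/(D-1)=(1-1/d_A)/(1-1/D)$. By Eq.~\eqref{eq:rank2} below, $\Phi_x(\rho_0)/\calS_0\to e^{-x}$. Hence
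\begin{equation}
\lim_{w\to0}\frac{\E\calS_t}{\Phi_{at}(\rho_0)}=\Big(\frac{1-1/d_A}{1-1/D}\,e^a\Big)^t=\exp\Big(-t\sum_{k\ge2}\frac{d_A^{-k}-D^{-k}}k\Big)\le e^{-3t/(8d_A^2)} .
\end{equation}

\section{Evaluation of the scaling function}
\label{app:phi}

\subsection{Determinantal formula}

Let $W>0$ have distinct eigenvalues $\lambda_1,\dots,\lambda_n$. Put $V(\lambda)=\det[\lambda_i^{-b}]$ and $e_n=\sum_{b=0}^{n-1}b(b+1)/2$. Let $\xi_i(x)=e^{B_i(x)-x/2}$, with independent standard Brownian motions $B_i$. For $f$ a symmetric function of the eigenvalues,
\begin{equation}
\calP_xf(W)=e^{-e_nx}\,\frac{\E[(Vf)(\lambda_1\xi_1(x),\dots,\lambda_n\xi_n(x))]}{V(\lambda)} .
\label{eq:KM}
\end{equation}
This is the Karlin--McGregor representation~\cite{KM,GLGD}, and we recall its proof. As in Lemma~\ref{lem:comm}, $dW=W^{1/2}dH'W^{1/2}$. Until their first collision the eigenvalues therefore satisfy
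\begin{equation}
d\lambda_i=\lambda_i\,dB_i+\sum_{j\ne i}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}\,dx,
\end{equation}
and the drift equals $\lambda_i^2\partial_i\log|V|$. For the independent processes $\lambda_i\xi_i(x)$, the ratio $e^{-e_nx}V(\lambda\xi)/V(\lambda)$ is a martingale. Stop it at the first collision, where it vanishes, and use it as a density. Girsanov's theorem produces exactly this drift, and collisions have probability zero under the new measure. The new measure is thus the law of the eigenvalues. Colliding paths contribute zero to the right side of Eq.~\eqref{eq:KM}, by the strong Markov property and the antisymmetry of $Vf$.

Take $W=\rho$, restricted to its support, and $f=e^{-u\tr}$. The rows of $Vf$ are independent, and
\begin{equation}
\E[\xi^{-b}e^{-v\xi}]=e^{b(b+1)x/2}\,\E\exp\big(-ve^{\sqrt x\,g-(b+1/2)x}\big).
\end{equation}
So $\E e^{-u\tr W_x}$ is the ratio of determinants in Eq.~\eqref{eq:det}. The martingale $\tr W_x$ has mean one and quadratic variation $\tr W_x^2\,dx$, whence
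\begin{equation}
\partial_x\E e^{-u\tr W_x}=\tfrac12u^2\,\E[\tr W_x^2\,e^{-u\tr W_x}].
\end{equation}
Dividing by $u^2/2$ and integrating over $u$ gives $\E[\tr W_x^2/\tr W_x]=1-\Phi_x(\rho)$. Continuity of $\Phi_x$ in $\rho$ follows from dominated convergence. This proves Theorem~\ref{thm:phi}(ii).

\subsection{Late times}

First let $W$ have rank two, with eigenvalues $\nu_1>\nu_2>0$, and put $h=\frac12\log(\nu_1/\nu_2)$. Then $V=2\sinh h/\sqrt{\nu_1\nu_2}$ and $e_2=1$. For odd $\varphi$, Eq.~\eqref{eq:KM} becomes
\begin{equation}
f=\frac{\sqrt{\nu_1\nu_2}}{\sinh h}\,\varphi(h)\quad\Longrightarrow\quad
\calP_xf=e^{-x}\frac{\sqrt{\nu_1\nu_2}}{\sinh h}\,\E\varphi\big(h+\sqrt{x/2}\,g\big).
\label{eq:rank2}
\end{equation}
The function $S$ corresponds to $\varphi=\tanh$, and $S_2(W):=S(W)^2/\tr W$ to $\varphi=\frac12\tanh\cdot\sech^2$.

The density of $\sqrt{x/2}\,g$ at $w$ is $(\pi x)^{-1/2}+O(w^2x^{-3/2})$. The expectation in Eq.~\eqref{eq:rank2} vanishes at $h=0$. Differentiating it in $h$ and integrating back gives, for both choices of $\varphi$,
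\begin{equation}
\E\varphi\big(h+\sqrt{x/2}\,g\big)=\frac h{\sqrt{\pi x}}\int\varphi'+O\big(h(1+h^2)x^{-3/2}\big).
\end{equation}
The integral is $2$ for $S$ and $0$ for $S_2$. Put $\chi(W)=\sqrt{\nu_1\nu_2}\,h/\sinh h$, and note that $(1+h^2)\chi\le C\tr W$. In rank two we obtain
\begin{equation}
\calP_xS=\frac{2e^{-x}}{\sqrt{\pi x}}\,\chi+O(e^{-x}x^{-3/2}\tr W),\qquad\calP_xS_2=O(e^{-x}x^{-3/2}\tr W).
\label{eq:late2}
\end{equation}

We now reduce any rank to rank two. For pure $\rho$ both $\Phi_x$ and $\Gamma$ vanish, so let $\rho$ be mixed, with largest eigenvalue $\lambda_1$. Let $Z$ be an $n\times2$ matrix of independent standard complex Gaussians, and $\Lambda f(W)=\E f(Z^\dagger WZ)$. This is a step, so it commutes with $\calP_x$.

For $2\times2$ matrices $S=2\det/\tr$. Expand the determinant of $Z^\dagger\rho Z$ by the Cauchy--Binet formula and write $1/\tr=\int_0^\infty e^{-u\tr}du$. The Gaussian integrals give
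\begin{equation}
\Lambda S(\rho)=\sum_{i\ne j}\lambda_i\lambda_jI_{ij},\qquad
I_{ij}=\int_0^\infty\frac{2\,du}{(1+u\lambda_i)(1+u\lambda_j)\prod_k(1+u\lambda_k)^2},
\end{equation}
whereas $S=\sum_{i\ne j}\lambda_i\lambda_j$. The denominator lies between $(1+u)^2$ and $e^{3u}$, so $2/3\le I_{ij}\le2$.

We have $1-\lambda_1\le S$. For $i=1$ the denominator therefore also lies between $(1+u\lambda_1)^3$ and $(1+u)^3e^{3uS}$. This gives $1-3S\le I_{1j}\le\min\{2,1/\lambda_1\}\le1+2S$. Pairs not containing the index $1$ have total weight at most $S^2$. Hence $|\Lambda S-S|\le4S^2$. By the Cauchy--Schwarz inequality, $(2S/3)^2\le(\Lambda S)^2\le2\Lambda S_2$.

By homogeneity, $|\Lambda S-S|\le18\Lambda S_2$ on all positive semidefinite matrices. Apply $\calP_x$, commute it with $\Lambda$, and use Eq.~\eqref{eq:late2}:
\begin{equation}
\Phi_x(\rho)=\frac{2e^{-x}}{\sqrt{\pi x}}\,\Lambda\chi(\rho)+O(e^{-x}x^{-3/2}).
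\end{equation}

It remains to compute $\Lambda\chi$. For a uniform unit vector $v\in\mathbb C^2$, the number $\langle v|W|v\rangle$ is uniform on $[\nu_2,\nu_1]$. Therefore $\chi(W)=\det W\cdot\E_v\langle v|W|v\rangle^{-1}$. The law of $N=Z^\dagger\rho Z$ is invariant under unitary conjugation. Averaging over the second column of $Z$ then gives
\begin{equation}
\Lambda\chi(\rho)=\E\frac{\det N}{N_{11}}=\E\Big[N_{22}-\frac{|N_{12}|^2}{N_{11}}\Big]=\Gamma(\rho).
\end{equation}
Finally $\Gamma\ge1-\lambda_1\ge S/2$. This proves Theorem~\ref{thm:phi}(iii). \qed

\subsection{Proof of Corollary~\ref{cor:time}}

By Theorem~\ref{thm:main}, $|\log\E\calS_t-\log\Phi_{at}|\le\omega at$, where $\omega=C/d_A\le1/2$. By Theorem~\ref{thm:phi}(i), $\log\Phi_x$ is continuous and decreases at rate at least one. Hence $\E\calS_t\le\epsilon$ if $at\ge x_\epsilon/(1-\omega)$, and $\E\calS_t>\epsilon$ if $at<x_\epsilon/(1+\omega)$. Since $\omega/a=O(1)$, the first claim follows. For the second, note that $x_\epsilon\ge\frac12\log(\calS_0/\epsilon)\to\infty$ and take logarithms in Eq.~\eqref{eq:late}. \qed

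\section{Derivation of the doping threshold}
\label{app:doped}

\subsection{Reduction to Pauli measurements}

Let $N=N_A+N_B$. The Clifford unitary $V_s$ has the law of $V^{(N_A)}V^{(N_A+1)}\cdots V^{(N)}$, where the $V^{(k)}$ are independent uniform Clifford unitaries on the first $k$ qubits. Each $V^{(k)}$ commutes with measurements of the later qubits. One circuit step therefore splits into the following substeps:
\begin{enumerate}
\item[(a)] append the ancilla;
\item[(b)] for $k=N,\dots,N_A+1$, apply $V^{(k)}$, then measure and discard qubit $k$;
\item[(c)] apply $V^{(N_A)}$ and then $\Tg^{b_s}$.
\end{enumerate}
Substeps (a) and (c) preserve the nonzero spectrum, and we give them time $a_j=0$ in Eq.~\eqref{eq:duhamel}. A substep (b) acts in dimension $D=2^k$, which is what $D$ denotes from now on. Its effect is $I+X$, with $X$ a uniformly random signed nonidentity Pauli string. We give it time $1/D$. These times add up to $a$ in each circuit step.

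Write $f_P=\tr\rho P$ for the $D^2$ Hermitian Pauli strings, and put
\begin{equation}
\mu(\rho)=\frac1D\sum_Pf_P^4 .
\end{equation}
This is the fourth moment underlying the stabilizer R\'enyi entropy~\cite{SRE}. Since $\sum_Pf_P^2\le D$, we have $1/D\le\mu\le1$. Clifford unitaries leave $\mu$ unchanged, and so does appending or removing a qubit in a computational basis state.

\begin{lemma}
\label{lem:pauli}
For a substep (b) and any density matrix $\rho$,
\begin{equation}
\E Q^2+\E y^4\le C\mu/D,\qquad\calT S\le e^{-1/D}S,\qquad|\calT S-\calP_{1/D}S|\le C\mu/D .
\end{equation}
\end{lemma}

\emph{Proof.} We have $Q\le2\tr(\rho X\rho X)+2y^2$. Also $\tr(\rho P\rho P)=D^{-1}\sum_{P'}\pm f_{P'}^2$, where the sign records whether $P$ and $P'$ commute. These signs are orthogonal characters, so Parseval's identity gives $\sum_P[\tr(\rho P\rho P)]^2=\sum_Pf_P^4=D\mu$. The first bound follows.

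Next, $\E X^{\otimes2}=(D\F-I)/(D^2-1)$, and $\E[Qy]=0$ by the symmetry $X\to-X$. Equations~\eqref{eq:exact} and~\eqref{eq:Omega} give
\begin{equation}
\calT S=S-\frac D{D^2-1}\Delta_3-\E[Qy^2/p].
\end{equation}
With Eq.~\eqref{eq:D3} this proves the second bound. Since $r\le2$, the first inequality of Eq.~\eqref{eq:tail} gives $\E[Qy^2/p]\le2\E[Qy^2]+16\E y^4\le C\mu/D$. Comparing with Eq.~\eqref{eq:short} and using $D^{-2}\le\mu/D$ proves the third bound. \qed

\subsection{Evolution of the fourth moment}

The next lemma says that a $\Tg$ gate contracts $\mu$, while a measurement barely increases it. The factor $3/4$ is familiar from doped Clifford circuits without measurements~\cite{LOZH}. The effect of random measurements on nonstabilizerness is studied in Ref.~\cite{Scocco}.

\begin{lemma}
\label{lem:mu}
On density matrices, a substep (b) satisfies $\calT\mu\le\mu+C/D$, and a substep (c) satisfies $\calT\mu\le(1-\theta/4)\mu+C/d_A$.
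\end{lemma}

\emph{Proof.} For (b), write $P\sim X$ if $P$ commutes with $X$, and put $g_P=\tr\rho PX$. After projection by $(I+X)/2$, the expectation of $P$ is $(f_P+g_P)/p$ if $P\sim X$ and zero otherwise. The new value $\mu'\le1$ thus satisfies
\begin{equation}
p^4\mu'=\Sigma:=\frac1D\sum_{P\sim X}(f_P+g_P)^4 .
\end{equation}
For $0\le p\le2$ we have $p-p^4(1-3y)=py^2(1+2p+3p^2)\le34y^2$. Therefore
\begin{equation}
\calT\mu=\E[p\mu']\le\E\Sigma-3\E[y\Sigma]+34\,\E y^2 .
\end{equation}
The map $X\to-X$ changes the signs of $y$ and $g_P$. Multiplication by $X$ permutes the strings $P\sim X$ up to sign, and exchanges $|f_P|$ with $|g_P|$. Consequently
\begin{equation}
\E\Sigma=\frac1D\,\E\sum_{P\sim X}\big(2f_P^4+6f_P^2g_P^2\big),\qquad
|\E[y\Sigma]|\le\frac8D\sum_P|f_P|^3\,\E|yg_P| .
\end{equation}
A string $P\ne I$ commutes with $X$ with probability less than $1/2$, so the terms $2f_P^4$ contribute at most $\mu+1/D$. Both $\E y^2$ and $\E|g_P|^2$ are at most $D/(D^2-1)\le2/D$, and hence so is $\E|yg_P|$. Since $\sum|f_P|^3\le\sum f_P^2\le D$, all remaining terms are $O(1/D)$.

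For (c), write $d=d_A$. The gate $\Tg$ fixes the strings with $I$ or $\sigma_z$ on the first qubit. The other strings form $d^2/4$ anticommuting pairs $(\sigma_x\otimes P,\sigma_y\otimes P)$. It rotates the two expectations $(u,v)$ of each pair by $\pi/4$, which changes $u^4+v^4$ by $-\frac12(u^4+v^4)+3u^2v^2$. Conjugation by $V^{(N_A)}$ makes each pair uniform, up to signs, among the $(d^2-1)d^2/2$ ordered anticommuting pairs. Hence
\begin{equation}
\E u^4=\E v^4=\frac{d\mu-1}{d^2-1},\qquad\E u^2v^2\le\frac{(d-1)^2}{(d^2-1)d^2/2}\le\frac2{d^2}.
\end{equation}
When the gate is applied, the mean change of $d\mu$ is therefore at most $-(d\mu-1)/4+3/2$. \qed

Let $\theta>0$. By Lemma~\ref{lem:mu}, for \emph{every} initial density matrix and at any substep of circuit step $s$, the mean of $\mu$ over circuits and outcomes is at most
\begin{equation}
\bar\mu_s=(1-\theta/4)^{s-1}+\frac C{\theta d_A}.
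\label{eq:mubar}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:doped}}

\emph{Upper bound.} We may assume $\theta d_A\ge1$, since the bound is otherwise trivial. Apply Eq.~\eqref{eq:duhamel} to $S$ and the sequence of all substeps. Consider a substep $j$ of type (b) in circuit step $s$. By Lemma~\ref{lem:pauli}, Eq.~\eqref{eq:mubar} and homogeneity,
\begin{equation}
|\calT_1\cdots\calT_{j-1}(\calT_j-\calP_{1/D})S|(W)\le C\bar\mu_s\tr W/D\qquad\text{for all }W\ge0 .
\end{equation}
The remaining factor $\calP$ preserves this bound. Summing over substeps,
\begin{equation}
|\E\calS_t-\Phi_{at}(\rho_0)|\le\frac C{d_A}\sum_{s\le t}\bar\mu_s\le\frac{C(1+t/d_A)}{\theta d_A}.
\end{equation}
This suffices for $t\le2d_A\log(2+\theta d_A)$. For larger $t$, both $\E\calS_t$ and $\Phi_{at}$ lie between $0$ and $e^{-at}\le1/(2+\theta d_A)$, by Lemma~\ref{lem:pauli} and Eq.~\eqref{eq:rates}.

\emph{Lower bound.} Take $\rho_0=\frac12I\otimes|0\rangle\langle0|^{\otimes(N_A-1)}$, $t=d_A$ and $m=\lceil\frac12\min\{d_A,1/\theta\}\rceil\le d_A/2$. Let $E$ be the event $b_1=\dots=b_{m-1}=0$. It has probability at least $1/2$.

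On $E$ we use the rank process of Ref.~\cite{MGTD} through the measurements of step $m$. The state remains maximally mixed on a two-dimensional stabilizer code until a nontrivial logical operator is measured, and is pure afterwards. There are $3D/2$ such strings among $D^2-1$. So after $m$ steps the spectrum is $(\frac12,\frac12)$ with probability at most $e^{-3am/2}$, and otherwise the state is pure.

Given all the $b_s$, each step is still an exact 3-design. Apply Theorem~\ref{thm:main}(i) to all $t$ steps on the complement of $E$, and to the last $t-m$ steps on $E$. With $\Psi(x)=e^{3x/2}\Phi_x(\rho_0)$, this gives
\begin{equation}
\Phi_{at}(\rho_0)-\E\calS_t\ge\Pr(E)\,e^{-3at/2}\,[\Psi(at)-\Psi(at-am)]-C/d_A .
\end{equation}
Letting $h\to0$ in Eq.~\eqref{eq:rank2} gives $\Psi(x)=\frac12e^{x/2}\E u$, where $u=\sech^2(\sqrt{x/2}\,g)$. Since $(\sech^2)''=4\sech^2-6\sech^4$, we find $\Psi'(x)=\frac34e^{x/2}\E[u(1-u)]$. This is bounded below by a positive constant on $[\frac14,1]$, an interval that contains $[at-am,at]$. Finally $am\ge1/[4(1+\theta d_A)]$. \qed

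\section{Higher spectral moments}
\label{app:moments}

We prove Theorem~\ref{thm:moments} in the notation of Appendix~\ref{app:main}. On density matrices, the first three derivatives of the polynomial $F(\rho)=\prod_i\tr\rho^{k_i}$ are bounded by $C_F$ in Hilbert--Schmidt norm. This follows from H\"older's inequality and $k_i\ge2$. We claim that
\begin{equation}
F(\sqrt\rho M\sqrt\rho)=pF(\rho+Y/p)=pF(\rho)+F'[Y]+\tfrac12F''[Y,Y]+O\big(C_F(Q+y^2)^{3/2}\big).
\end{equation}
For $|y|\le1/2$ this is Taylor's theorem along a segment of density matrices. For $|y|>1/2$ every term is bounded by $C_F(p+Q^{1/2}+Q)$, and hence by the error term.

Take expectations, using $\E p=1$ and $\E Y=0$. We compare three kinds of step: an exact 4-design with time $x=a$, a substep (b) with time $x=1/D$, and Brownian motion for the same time $x$. In each case $\E X^{\otimes2}=\alpha\F+\beta I$ with $\alpha=x+O(x^2)$. This follows from Eq.~\eqref{eq:haar}, the proof of Lemma~\ref{lem:pauli}, and Eq.~\eqref{eq:BMmom}, respectively.

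Since $Y$ vanishes at $X=I$, the term $\beta I$ does not contribute to $\E F''[Y,Y]$. This expectation therefore equals $\alpha\,\mathcal G(\rho)$, with the same function $\mathcal G$ in all three cases. We have $|\mathcal G|\le C_F$, because $|F''[Y,Y]|\le C_FQ$ and $\E Q=\alpha\Delta_3$.

In all three cases $\E(Q+y^2)=O(x)$. For designs and Brownian motion, $\E(Q+y^2)^2=O(x^2)$ by Eqs.~\eqref{eq:Omega} and~\eqref{eq:Xmom}. For a substep (b) it is $O(\mu/D)$ by Lemma~\ref{lem:pauli}. The Cauchy--Schwarz inequality and $\mu\ge1/D$ now give
\begin{equation}
|(\calT-\calP_x)F(\rho)|\le
\begin{cases}
C_F\,d_A^{-3/2}&\text{for an exact 4-design},\\
C_F\sqrt{\mu(\rho)}/D&\text{for a substep (b)}.
\end{cases}
\end{equation}
Insert these bounds in Eq.~\eqref{eq:duhamel}. The first gives $C_F\,t\,d_A^{-3/2}$. By Jensen's inequality and Eq.~\eqref{eq:mubar}, the second gives
\begin{equation}
\frac{C_F}{d_A}\sum_{s\le t}\bar\mu_s^{1/2}\le C_F(1+t/d_A)(\theta d_A)^{-1/2}
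\end{equation}
when $\theta d_A\ge1$. For $\theta d_A<1$ the claim is trivial. \qed

\end{document}
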